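# A Dichotomy for Fixed Patterns of Positive and Negative Reachability Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Configuring a network often means keeping some routes open while closing or lengthening others. Quesada and Brown proved that deciding whether a directed graph has a subgraph meeting such requirements is NP-complete when the constraints are part of the input. We show that for every fixed pattern of constraints, with or without length bounds and with non-negative integer edge costs, the problem is either solvable in polynomial time or NP-complete. A single criterion separates the two cases. We give a finite test for it when no constraint has a length bound, and a closed form when all constraints have one. We also reduce 3SAT with $m$ clauses to the problem without length bounds on $O(\sqrt{m\log m})$ vertices. Under the Satisfiability Hypothesis, this excludes running time $2^{O(n^{2-\varepsilon})}$ on $n$ vertices when the constraints are part of the input.

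**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness

**Keywords and phrases** Reachability Constraints, Graph Connectivity, Complexity Dichotomy

## 1 Introduction

The operator of a building or a road network may have to guarantee a short route between some locations, and to ensure that routes between others are long or absent. Quesada and Brown [13] formulate this task as choosing a subgraph subject to positive and negative reachability constraints. Their main theorem says that the decision problem, PNRC, is NP-complete even without length bounds.

Their proof needs a number of negative constraints that grows with the input. In applications, the requirements may concern only a few locations in a large network, and the experiments in [13] already meet difficult instances with one negative constraint. This raises the question of which combinations of constraints are responsible for the hardness.

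We answer this question for every fixed pattern of constraints, with or without length bounds, for non-negative integer edge costs. There is a natural relaxation, which keeps only the constrained vertices and replaces the routes between them by single edges. If this relaxation is always exact for a pattern, the problem is polynomial. We prove that if it is wrong on even one instance, the problem is NP-complete. For patterns without length bounds we give a finite test for the criterion, and for patterns in which every constraint is bounded we give it in closed form.

We also strengthen the theorem of [13] quantitatively. That reduction turns $m$ clauses into $3m+2$ vertices, while ours needs $O(\sqrt{m\log m})$. Under the Satisfiability Hypothesis, stated in Section 5, the power 2 in the $2^{O(n^2)}$ running time of exhaustive search is therefore optimal.

We first review related work and prove the dichotomy. We then show how to recognise hard patterns, and finish with the bound in terms of the number of vertices.

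## 2 Related Work

The reduction in [13] adapts a construction for paths avoiding forbidden pairs [9]. Our model for a classification by patterns is the dichotomy of Fortune, Hopcroft and Wyllie [6] for directed subgraph homeomorphism. We use their theorem that the following problem, *Two Disjoint Paths*, is NP-complete: given a directed graph and distinct vertices $x_1,y_1,x_2,y_2$, are there vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$?

That theorem immediately settles one of our patterns, with positive constraints $(x_1,y_1),(x_2,y_2)$ and negative constraint $(x_1,y_2)$. In general, however, our paths may share vertices and pass through other constrained vertices, so the classification in [6] does not apply.

With only positive constraints and no length bounds, a cheapest solution can be found in polynomial time for every fixed pattern [4], and Feldmann and Marx [5] classify the parameterised complexity by patterns. Directed problems mixing connection and separation have recently been shown hard when deletions are charged [3, 7]. In our problem deletions are free. We know of no earlier classification of mixed patterns.

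Encoding a formula in a sublinear number of vertices is a known approach to lower bounds for edge colouring problems [10, 11]. Our encoding uses the classical rearrangeable networks of Beneš [1], which have also served in lower bounds for subgraph problems [2].

## 3 Patterns of Positive and Negative Reachability Constraints

We define the problem associated with a pattern, and then determine its complexity.

### 3.1 Input and Output

Graphs are directed, without loops or parallel edges. Edge costs are non-negative integers, and may be zero. Paths are simple. We write $\mathrm{dist}(i,j)$ for the least cost of a path from $i$ to $j$, or $\infty$ if there is none.

▶ **Definition 1.** *A pattern $H$ consists of a set $T$ of $k$ terminals and two sets $PRC$ and $NRC$ of ordered pairs of distinct terminals, the positive and negative constraints. Each constraint is marked as bounded or unbounded.*

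The problem $\mathrm{PNRC}(H)$ is as follows.

- **Input.** A graph $G$ whose vertices include $T$, and a non-negative integer $\lambda$ for each bounded constraint.
- **Output.** Whether $G$ has a subgraph containing $T$ in which:
  - each $(i,j)\in PRC$ has $\mathrm{dist}(i,j)\le\lambda$ if bounded, and $\mathrm{dist}(i,j)<\infty$ otherwise;
  - each $(i,j)\in NRC$ has $\mathrm{dist}(i,j)\ge\lambda$ if bounded, and $\mathrm{dist}(i,j)=\infty$ otherwise.

In the problem PNRC of [13], all constraints are unbounded and $H$ is part of the input.

A graph meeting all constraints is *valid*. A valid subgraph of $G$ is a *solution*, and $G$ is *feasible* if it has one. When we compare graphs, the bounds stay the same unless stated otherwise. Vertices outside $T$ are *inner*. A *link* is a path between two distinct terminals whose other vertices are inner.

▶ **Definition 2.** *The terminal graph $\tau(G)$ has vertex set $T$. It has an edge $(i,j)$ whenever $G$ has a link from $i$ to $j$, with the cost of a cheapest such link. An instance is an obstruction if exactly one of $G$ and $\tau(G)$ is feasible. It is a crossing obstruction if $\tau(G)$ is the feasible one, and a detour obstruction otherwise.*

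Distances between terminals are the same in $G$ and $\tau(G)$. Hence $G$ is valid if and only if $\tau(G)$ is valid.

### 3.2 Complexity of a fixed pattern

▶ **Theorem 3.** *Let $H$ be any pattern. If $H$ has no obstruction, then $\mathrm{PNRC}(H)$ is solvable in polynomial time. Otherwise it is NP-complete.*

**Proof.** The problem is in NP, since a solution can be checked by shortest path computations. If there is no obstruction, we compute $\tau(G)$ and try its at most $2^{k^2}$ edge subsets. This takes polynomial time, with a degree that does not depend on $H$. Lemmas 5 and 6 below give NP-hardness for the two kinds of obstruction. ◀

#### 3.2.1 Crossing obstructions

We first show that the failure of the relaxation can be concentrated in one vertex.

▶ **Lemma 4.** *Let $G$ be a crossing obstruction. For the same bounds, there is a valid graph $S$ with distinct non-adjacent inner vertices $u_1,u_2$ such that the graph $S^*$ obtained by identifying them is infeasible. Edges that become parallel in this identification have equal costs, and are merged.*

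**Proof.** A *folding* of a graph $S$ is a map $V(S)\to V(G)$ that fixes the terminals, sends inner vertices to inner vertices, and sends each edge to an edge of the same cost.

Take a solution of $\tau(G)$ and replace each edge by a copy of a cheapest corresponding link, with new inner vertices for each copy. This gives a valid graph with a folding. Among all valid graphs with a folding, let $S$ have the fewest vertices.

The folding of $S$ is not injective, since $G$ is infeasible. Let $u_1\ne u_2$ have the same image. Both are inner, and they are non-adjacent because $G$ has no loops. Edges that become parallel have the same image, and so the same cost.

Every subgraph of $S^*$ containing $T$ has a folding and has fewer vertices than $S$. None of them is therefore valid. ◀

▶ **Lemma 5.** *If $H$ has a crossing obstruction, then $\mathrm{PNRC}(H)$ is NP-hard.*

**Proof.** Fix $S,u_1,u_2$ and the bounds from Lemma 4. Given an instance $(D,x_1,y_1,x_2,y_2)$ of Two Disjoint Paths, build $G_D$ as follows.

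1. Take $S-\{u_1,u_2\}$ and a disjoint copy of $D$, whose edges get cost 0.
2. For each edge $(z,u_i)$ of $S$, add an *entry* edge $(z,x_i)$ of the same cost.
3. For each edge $(u_i,z)$ of $S$, add an *exit* edge $(y_i,z)$ of the same cost.

Suppose that $D$ has the two disjoint paths, and delete all its other edges. The resulting subgraph of $G_D$ has the same distances between terminals as $S$, so it is a solution.

Conversely, let $G'$ be a solution of $G_D$, and put
$$\rho=\{(i,j) : G' \text{ has a path from } x_i \text{ to } y_j \text{ inside } D\}.$$
Delete from $G'$ the entry edges at $x_i$ if no pair of $\rho$ starts with $i$, and the exit edges at $y_j$ if no pair of $\rho$ ends with $j$. No path between terminals uses these edges, so $G'$ remains valid.

Now contract $D$ to a single vertex $w$. This turns $G'$ into a subgraph $S'$ of $S^*$. Contraction does not increase distances, so $S'$ meets the positive constraints. As $S^*$ is infeasible, some path $Q$ in $S'$ violates a negative constraint.

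The path $Q$ passes through $w$, since otherwise it lies in $G'$. It reaches $w$ by the image of an entry edge of $G'$ at some $x_i$, and leaves by the image of an exit edge of $G'$ at some $y_j$. Two cases are impossible:

- If $(i,j)\in\rho$, then $Q$ lifts to a path of the same cost in the valid graph $G'$.
- If $i=j$, then $Q$ lifts to a path of the same cost through $u_i$ in the valid graph $S$.

So $i\ne j$ and $(i,j)\notin\rho$. The entry and exit edges were not deleted, and hence $(i,i),(j,j)\in\rho$. The corresponding two paths in $D$ are disjoint, since a common vertex would give $(i,j)\in\rho$.

The graph $S$ and the bounds are fixed, so the construction is polynomial. ◀

#### 3.2.2 Detour obstructions

▶ **Lemma 6.** *If $H$ has a detour obstruction, then $\mathrm{PNRC}(H)$ is NP-hard.*

**Proof.** Let $G'$ be a solution of a detour obstruction $G$. The graph $\tau(G')$ is valid, and each of its edges occurs in $\tau(G)$ with the same or a smaller cost. Lower its costs to those in $\tau(G)$, one unit on one edge at a time. The final graph is a subgraph of $\tau(G)$, and so is infeasible. Hence there is a feasible graph $R$ on $T$, with an edge $e=(i,j)$ of cost $\alpha\ge1$, that becomes infeasible when this cost is lowered to $\alpha-1$.

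The graph $R$ is also infeasible if $e$ is given any real cost in $[\alpha-1,\alpha)$. Indeed, rounding that cost down rounds every finite distance down to its integer part. This preserves the validity of any subgraph, because the bounds are integers.

We reduce from the NP-complete problem of deciding whether a directed graph $D$ has a Hamiltonian path between given distinct vertices $x$ and $y$ [8]. Let $D$ have $h+1$ vertices.

1. Multiply all costs of $R$ and all bounds by $h$.
2. Delete $e$, and add a copy of $D$ with unit costs.
3. Add an edge $(i,x)$ of cost $h(\alpha-1)$ and an edge $(y,j)$ of cost 0.

In any subgraph, the added part either gives no route from $i$ to $j$, or acts as one edge of cost $h(\alpha-1)+\ell$. Here $\ell\le h$ is the distance from $x$ to $y$ in the retained part of $D$.

If $D$ has the Hamiltonian path, keeping just that path gives $\ell=h$, so the instance is feasible. Conversely, a solution with no such route, or with $\ell<h$, would give a solution of $R$ with the cost of $e$ in $[\alpha-1,\alpha)$. So every solution has $\ell=h$, and contains the Hamiltonian path.

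The graph $R$ is fixed, so the construction is polynomial. ◀

## 4 Recognising the Hard Patterns

The criterion in Theorem 3 refers to infinitely many instances. We now make it effective for patterns whose constraints are all unbounded or all bounded.

### 4.1 Patterns without length bounds

Here costs play no role. There are no detour obstructions, since a solution $G'$ of $G$ gives a solution $\tau(G')$ of $\tau(G)$.

▶ **Theorem 7.** *Suppose that all constraints of $H$ are unbounded. If $H$ has an obstruction, it has one with fewer than $k^4/2$ inner vertices. Hence an algorithm can decide, given such a pattern, which case of Theorem 3 applies.*

**Proof.** Call $G$ *tight* if it is not valid, $\tau(G)$ is feasible, and $\tau(G-e)$ is infeasible for every edge $e$. A tight graph is an obstruction: a solution would have to omit some edge $e$, making $\tau(G-e)$ feasible.

Let $G$ be an obstruction with the fewest vertices and, subject to that, the fewest edges. Then $G$ is tight and has no isolated inner vertex. For each edge $e$ we have $\tau(G-e)\ne\tau(G)$. So we can choose an edge $\kappa(e)=(i,j)$ of $\tau(G)$ such that every link from $i$ to $j$ uses $e$. In particular, every inner vertex lies on a link.

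We claim that the inner vertices induce an acyclic graph, and that each has at least two incoming edges. Otherwise there is a set $C$ of one of two kinds:

- the vertex set of a cycle of inner vertices;
- a pair $\{z',z\}$, where $z$ is inner and $(z',z)$ is its only incoming edge.

Contract $C$, discarding loops and merging parallel edges. The new vertex is inner, unless $C$ contains a terminal $z'$, in which case it is that terminal. If $F$ is a set of edges none of which has both ends in $C$, then
$$\tau((G-F)/C)=\tau(G-F).$$
To see this, note that the image of a link contains a link with the same ends. Conversely, every link of the contracted graph lifts, because $C$ is either strongly connected or can be entered only at $z'$.

Apply the identity with $F=\emptyset$, and then with $F$ the preimage of each edge of $G/C$. It shows that $G/C$ is tight, contradicting minimality. This proves the claim.

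For each inner vertex $z$, choose distinct incoming edges $e,f$, and label $z$ with $\{\kappa(e),\kappa(f)\}$. We have $\kappa(e)\ne\kappa(f)$, because a link enters $z$ at most once.

Suppose that distinct inner vertices $z,z'$ have the same label. Take links $Q,Q'$ for the two terminal pairs in that label. Both visit $z$ and $z'$, and by acyclicity they do so in the same order, say $z$ first. One enters $z'$ by each of the two edges chosen there. Replace the part of $Q'$ from $z$ to $z'$ by the corresponding part of $Q$. By acyclicity the result is a link. It has the same ends as $Q'$ but avoids the edge by which $Q'$ enters $z'$, contradicting the choice of $\kappa$.

The labels are therefore distinct, and there are at most $\binom{k(k-1)}{2}<k^4/2$ inner vertices. ◀

For several families we can read off the answer directly. We may assume that the graph $(T,PRC)$ is valid, since otherwise every instance is infeasible.

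▶ **Corollary 8.** *Suppose that all constraints of $H$ are unbounded and $(T,PRC)$ is valid.*

1. *If there is one positive constraint, then $\mathrm{PNRC}(H)$ is polynomial.*
2. *If there is $(a,b)\in NRC$ such that some positive constraint starts at $a$ and some positive constraint ends at $b$, then $\mathrm{PNRC}(H)$ is NP-complete.*
3. *Let $PRC=\{(s,t):t\in T\setminus\{s\}\}$. Then $\mathrm{PNRC}(H)$ is NP-complete if there are distinct $a,b,c,d\in T\setminus\{s\}$ with $(a,b),(c,d)\in NRC$ and $(a,d),(c,b)\notin NRC$. Otherwise it is polynomial.*

**Proof.** (1) A solution of $\tau(G)$ contains a path for the positive constraint, and this path is itself a solution. Expand its edges into links and remove cycles. The remaining terminals appear in their original order, so we obtain a solution of $G$.

(2) Let $R$ be an edge-minimal subgraph of $(T,PRC)$ with the same reachability relation. It has edges $(a,y)$ and $(x,b)$. Since $R$ is valid, these edges are distinct, $a$ does not reach $x$, and $y$ does not reach $b$. Form $G$ by replacing them with $(a,w),(x,w),(w,y),(w,b)$, where $w$ is a new inner vertex. Then $\tau(G)$ contains $R$.

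By minimality of $R$, every path from $a$ to $y$ in $G$ visits $w$. It cannot arrive from $x$, so it uses $(a,w)$. Symmetrically, every path from $x$ to $b$ uses $(w,b)$. A solution would contain both edges and violate $(a,b)$. Thus $G$ is an obstruction.

(3) Given $a,b,c,d$, take the edges $(s,t)$ for all terminals $t\notin\{s,b,d\}$, together with $(a,w),(c,w),(w,b),(w,d)$. The terminal graph has a solution consisting of the edges from $s$ and the edges $(a,d),(c,b)$. A solution of the graph itself would need both edges leaving $w$ and one entering it, and would violate $(a,b)$ or $(c,d)$.

Conversely, suppose that there is an obstruction, and take $S,u_1,u_2$ from Lemma 4. Let $B\subseteq S$ be a tree directed away from $s$ and containing $T$. It contains both $u_1$ and $u_2$, since otherwise it gives a solution of $S^*$. By symmetry, assume that $u_2$ is not an ancestor of $u_1$.

Delete $u_2$ and attach its children to $u_1$. The new tree is a subgraph of $S^*$, so it violates some $(a,b)\in NRC$. As $B$ is valid, $a$ is above $u_1$ and $b$ is below $u_2$ in $B$, and $u_1$ is not an ancestor of $u_2$. The symmetric operation then gives $(c,d)\in NRC$ with $c$ above $u_2$ and $d$ below $u_1$.

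In $B$, the terminal $a$ is a proper ancestor of $d$, and $c$ is a proper ancestor of $b$. Hence $(a,d),(c,b)\notin NRC$, which also gives $a\ne c$ and $b\ne d$. The four terminals are thus distinct. None is $s$, since $s$ is the root and starts no negative constraint. ◀

### 4.2 Patterns with a length bound on every constraint

▶ **Corollary 9.** *Suppose that all constraints of $H$ are bounded. Then $\mathrm{PNRC}(H)$ is polynomial if, for every $(a,b)\in NRC$, either all positive constraints end at $a$ or all start at $b$. Otherwise it is NP-complete.*

**Proof.** Suppose that the condition holds. For each $(a,b)\in NRC$, delete the edges leaving $a$ in the first case, and those entering $b$ in the second. This enforces all negative constraints and changes no distance of a positive pair. It remains only to check the positive constraints.

Now let $(a,b)$ fail the condition. Give it bound 1, and give the other negative constraints bound 0. Below we select one or two positive constraints and give them bound 1. Every other positive constraint gets bound 2 and its own link of cost 2 through a new inner vertex. Such links cannot serve a selected constraint or violate $(a,b)$.

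A *fork* is a pair of links with the same ends and separate new inner vertices, of costs 0 and 1. In the terminal graph it becomes one edge of cost 0. All further edges have cost 0.

Suppose first that some $(s,t)\in PRC$ has $s\ne b$ and $t\ne a$, and select it. Use a fork from $a$ to $b$, the edge $(s,a)$ if $s\ne a$, and the edge $(b,t)$ if $t\ne b$. The branch of cost 1 gives a solution. In the terminal graph, meeting $(s,t)$ forces $\mathrm{dist}(a,b)=0$. This is a detour obstruction.

Otherwise every positive constraint starts at $b$ or ends at $a$. Since the condition fails, we can select $(s,a),(b,t)\in PRC$ with $s\ne b$ and $t\ne a$.

- If $s\ne t$, use the edges $(s,w),(w,b),(b,a),(a,w),(w,t)$, with $w$ inner. The path $s,b,a,t$ and the edges of cost 2 form a solution of the terminal graph. In the graph itself, the selected constraints force $(w,b)$ and $(a,w)$. This is a crossing obstruction.
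- If $s=t$, use the edges $(s,b),(b,a)$ and a fork from $a$ to $s$. The branch of cost 1 gives a solution. In the terminal graph, the selected constraints force $(s,b)$ and $(a,s)$, both of cost 0. This is a detour obstruction. ◀

## 5 Complexity in Terms of the Number of Vertices

We return to PNRC, where the constraints are unbounded and part of the input. On $n$ vertices, trying all edge subsets takes time $2^{O(n^2)}$.

We use the *Satisfiability Hypothesis* of Stearns and Hunt [14] in the following form: there is no $\delta>0$ such that 3SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$. We do not assume the stronger Exponential Time Hypothesis, which has been reported to be false (see [12]).

▶ **Theorem 10.** *There is a polynomial-time reduction from 3SAT with $m\ge2$ clauses to PNRC on an acyclic graph with $O(\sqrt{m\log m})$ vertices, in which every path has at most three edges. Hence, under the Satisfiability Hypothesis, PNRC has no algorithm running in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$, even on these graphs.*

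The reduction is the composition of Lemmas 12 and 13. The second claim follows because $(m\log m)^{1-\varepsilon/2}=O(m^{1-\varepsilon/4})$.

### 5.1 From matrix formulas to reachability constraints

We write literals as $x=\beta$, with $\beta\in\{0,1\}$.

▶ **Definition 11.** *A matrix formula is a CNF formula on variables $x_{ij}$, $(i,j)\in I\times J$, in which each clause is a row clause, with all its variables in one row, or a column clause, with all its variables in one column. The shape of a row clause is the set of pairs $(j,\beta)$ given by its literals $x_{ij}=\beta$. The shape of a column clause is the corresponding set of pairs $(i,\beta)$. Row shapes and column shapes are counted separately.*

▶ **Lemma 12.** *A matrix formula with $K$ shapes can be turned in polynomial time into an equivalent PNRC instance with $4|I|+4|J|+K$ vertices. The vertices lie on four levels, and every edge goes from one level to the next.*

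**Proof.** In the construction, $i$, $j$ and $\beta$ range over $I$, $J$ and $\{0,1\}$.

1. Create vertices $r_i,r_i^\beta,r_i'$ and $c_j,c_j^\beta,c_j'$, and one vertex for each shape.
2. Add the edges $(r_i,r_i^\beta)$, $(c_j',c_j^\beta)$ and $(c_j^\beta,c_j)$.
3. For each row shape $\sigma$ and $(j,\beta)\in\sigma$, add $(c_j^\beta,\sigma)$. For each column shape $\sigma$ and $(i,\beta)\in\sigma$, add $(\sigma,r_i^\beta)$.
4. Add the edges $(r_i^\beta,c_j^\beta)$ and $(c_j^\beta,r_i')$.
5. Put every $(r_i^\beta,r_i')$ in $NRC$, and every $(c_j',r_i')$ in $PRC$.
6. For each row clause of shape $\sigma$ in row $i$, put $(r_i,\sigma)$ in $PRC$. For each column clause of shape $\sigma$ in column $j$, put $(\sigma,c_j)$ in $PRC$.

The first level holds the $r_i$ and the column shapes. The second holds the $r_i^\beta$ and $c_j'$, the third the $c_j^\beta$, and the fourth the remaining vertices.

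Given a satisfying assignment, keep the edges of steps 2 and 3. Keep $(r_i^\beta,c_j^\beta)$ exactly when $x_{ij}=\beta$, and $(c_j^\beta,r_i')$ exactly when $x_{ij}\ne\beta$. The constraints of step 5 hold, and a true literal in each clause supplies the path required in step 6.

Conversely, take a solution. For each $(i,j)$, the constraint $(c_j',r_i')$ forces an edge $(c_j^\beta,r_i')$ for some $\beta$. Choose one such $\beta$ and set $x_{ij}=1-\beta$. The negative constraints exclude $(r_i^\beta,c_j^\beta)$. So any retained edge $(r_i^\gamma,c_j^\gamma)$ has $x_{ij}=\gamma$. Every path meeting a constraint of step 6 uses such an edge for a literal of its clause, and hence all clauses are true.

Each step of the construction takes polynomial time. ◀

### 5.2 From 3SAT to matrix formulas

We recall the standard routing argument [1]. Every permutation $\pi$ of a finite product $A\times B$ is a composition of three permutations, which change only the first, only the second, and only the first coordinate, respectively.

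To see this, form a bipartite multigraph on two copies of $B$, with an edge from $b$ to $b'$ for each element with $\pi(a,b)=(a',b')$. It is $|A|$-regular, so it has a proper edge colouring with colour set $A$, computable in polynomial time. An element whose edge has colour $c$ is sent along
$$(a,b)\to(c,b)\to(c,b')\to(a',b').$$

Applying this recursively gives two facts.

- **(R1)** A permutation of a product of three finite sets is a composition of five permutations, which change only coordinate $1,2,3,2,1$, respectively.
- **(R2)** A permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, which change only bit $1,\dots,d,\dots,1$, respectively.

▶ **Lemma 13.** *A 3CNF formula with $m\ge2$ clauses can be turned in polynomial time into an equisatisfiable matrix formula with $O(\sqrt{m\log m})$ rows, columns and shapes.*

**Proof.** Repeat literals so that each clause has exactly three. Let $d\ge2$ be least with $d\,4^d\ge2m$, and put
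$$L=2d,\qquad Z=\{0,\dots,L-1\},\qquad U=\{0,1\}^d,\qquad \Omega=Z\times U\times U.$$
We write elements of $\Omega$ as $p=(g,u,v)$.

Partition $U$ into blocks of four. There are $d\,4^d/2\ge m$ choices of $g$, $u$ and a block, and we give each clause its own. Place its three literal occurrences at $(g,u,v)$ for the first three elements $v$ of the block. Let $\pi$ permute the positions of the occurrences of each variable cyclically, and fix the unused positions. The formula is satisfiable exactly when some $\pi$-invariant assignment of bits to $\Omega$ satisfies the clauses, with each occurrence reading its own position.

Using (R1) and (R2), and inserting identities, write $\pi$ as a sequence of permutations $\pi_{h,t}$. They are applied in lexicographic order of $(h,t)\in\{0,1,2,3\}\times Z$, and have the following properties.

- For $t<L-1$, the permutation changes at most one bit, of $v$ if $h$ is even and of $u$ if $h$ is odd. The index of that bit depends only on $t$.
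- For $t=L-1$, it changes only $g$.

Specifically, the five factors of (R1) occupy step $(0,L-1)$, the bit steps with $h=1$, $2$ and $3$, and step $(3,L-1)$.

We build a matrix formula with $I=J=\{0,1,2,3\}\times Z\times U$.

1. For even $h$, let $X(h,t,p)$ be the cell in row $(h,g,u)$ and column $(h,t,v)$. For odd $h$, let it be the cell in row $(h,t,u)$ and column $(h,g,v)$. These cells are all distinct.
2. Write each original clause on the cells $X(0,0,p)$ of its positions. It is a row clause.
3. Require $X(h,t,p)=X(h',t',\pi_{h,t}(p))$, where $(h',t')$ is the cyclic successor of $(h,t)$. For $t<L-1$, the two cells share a row or a column, and two binary clauses express the equality.
4. For $t=L-1$, one of the two cells has an even first index and the other an odd one. Express their equality by equating both with a *corner* cell, in the row of the even one and the column of the odd one.

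The row and column of a corner have first coordinates $(0,1)$, $(2,1)$, $(2,3)$ or $(0,3)$, for $h=0,1,2,3$ respectively. So no corner is a cell of step 1, and a corner determines $h$. Its remaining coordinates then determine $p$, so the corners are distinct.

It follows that an assignment to the cells $X(0,0,p)$ extends to satisfy all equalities exactly when it is $\pi$-invariant. The two formulas are therefore equisatisfiable.

It remains to count shapes. The original clauses give at most eight per block. An equality gives two shapes, determined by the pair of columns or rows that it compares. For each step with $t<L-1$, there are at most $2\cdot2^d$ such pairs.

For each of the four steps with $t=L-1$, the column pair is determined by $v$ and the $g$-coordinate of the odd cell. The row pair is determined by $u$ and the $g$-coordinate of the even cell. Each of these steps thus gives at most $2L\,2^d$ pairs.

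There are therefore $O(d\,2^d)$ rows, columns and shapes. By the choice of $d$, we have $d\,4^d=O(m)$ and $d=O(\log m)$, so $d\,2^d=O(\sqrt{m\log m})$. The construction takes polynomial time. ◀

## 6 Conclusions and Future Work

For non-negative integer costs, every fixed pattern of positive and negative reachability constraints gives a problem that is either decided by its terminal graph or NP-complete. When the constraints are part of the input, PNRC can encode a formula with almost quadratically more clauses than the graph has vertices.

The dichotomy covers patterns that mix bounded and unbounded constraints, but we have not given a procedure for deciding which case such a pattern falls into. For unbounded patterns our test is an exhaustive search, and a polynomial-time test would be useful to a constraint solver. Our hardness results also do not cover planar graphs, such as the road networks used in [13], where the classification may be different.
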